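# Convergence or Universality in Nonlinear Opinion Dynamics on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the multi-option opinion dynamics of Bizyaeva, Franci and Leonard are guaranteed to settle on undirected networks. For identical agents with analytic saturations, constant attention and constant inputs, we prove a dichotomy in the four coupling gains. Either every trajectory on every undirected network converges, or the model is universal. In the second case, every smooth flow on a torus occurs on an attracting invariant torus for some unweighted undirected graph and some inputs, up to a slowing of time and an arbitrarily small $C^1$ error. The criterion is explicit. Outside a set of gains of measure zero, the two-option model is convergent exactly when its two inter-agent gains have opposite signs, and the model with three or more options is universal. For three or more options no inputs are needed if the saturations have exponential tails and the gains are generic, with inter-agent gains of opposite signs. The attention feedback proposed for tunable sensitivity makes the convergent two-option, single-saturation model universal. We give an instantaneous attention law that keeps the single-saturation model convergent for any number of options.

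## I. Introduction

A network can serve as a decision maker only if its opinions eventually stop changing. In the model of Bizyaeva, Franci and Leonard [1], each agent passes same-option and inter-option information through two saturations. Four gains weight this information: $\alpha,\beta$ for the agent's own opinions and $\gamma,\delta$ for those of its neighbors. The first question raised in [1] is how such a group can reliably reach a configuration of opinions on several options. The bifurcation theory developed since then [1]–[5] answers this question near the onset of opinion formation.

When communication is bidirectional, there are good reasons to expect a global answer too. Symmetric neural networks have an energy function [7], [8], and they underlie the two-option decision models of [9], [10]. The belief oscillations found in [3], [4] come from directed graphs, and the first bifurcation cannot be a Hopf bifurcation when the graphs are undirected [3, Proposition V.1]. The spiking opinions of [6] come from an added slow negative feedback.

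This leads to three questions. For which gains do opinions settle on every undirected network? Does the number of options matter? Does the guarantee survive the attention feedback that provides tunable sensitivity?

Our contributions are the following.

1) We classify all gains, for every number of options, for identical agents with analytic saturations and constant inputs. The model is either convergent or universal (Theorem III.1). Universality includes attracting periodic orbits and hyperbolic strange attractors on unweighted undirected graphs.

2) We show that the third option is decisive. With two options, convergence holds on the set $\gamma\delta\le0$. With three or more, it requires $\alpha\delta=\beta\gamma$. The obstruction comes from the mutual exclusivity of the options.

3) We remove the inputs when there are at least three options, the saturations have exponential tails, $\gamma\delta<0$, $\gamma+\delta\ne0$ and $\alpha\delta\neq\beta\gamma$ (Theorem III.2). The minimal model of [1], with no inputs, weights or heterogeneity, is then universal.

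4) We prove that the attention feedback of [1] makes the two-option, single-saturation model universal, and we give a feedback that preserves convergence (Theorem VI.1).

The universality results are existence statements. The graphs and inputs may be large, and the realized motions are small, slow and locally attracting.

The convergence proofs adapt the energy functions of [7], [8] and use the Łojasiewicz inequality [17] as in [18]. The main new content is the converse. Realization of vector fields on invariant manifolds goes back to work on parabolic equations such as [12], and Vakulenko [13] carried it out for Hopfield networks with freely chosen asymmetric weights. Symmetric Hopfield networks can simulate convergent computations [11], but they cannot oscillate. Here all edges are identical and bidirectional, so every asymmetry must be produced by the agents. We borrow the idea of weakly coupled units near a saddle-node from [14], and gradients of indefinite metrics from circuit theory [15], [16].

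Section II fixes notation and Section III states the classification. Sections IV and V prove its two halves. Section VI treats attention dynamics, and Section VII concludes. The longer proofs are in the Appendix.

## II. Notation

There are $N_a$ agents and $N_o\ge2$ options. Let $E=\mathbf 1^\perp\subset\mathbb R^{N_o}$, and let $P_0$ be the orthogonal projection onto $E$. Put $c_o=1/(N_o-1)$. Let $\mathbf e_k\in E$ have entries $e_{kk}=1$ and $e_{kl}=-c_o$ for $l\ne k$. Scalar functions act on vectors entrywise.

A *graph* is simple, unweighted and undirected, with adjacency matrix $A=[a_{ik}]$. A *sigmoid* is a bounded real-analytic function $S$ with $S(0)=0$, $S'>0$, and $S',S''\to0$ at $\pm\infty$. A matrix is *Hurwitz* if its eigenvalues have negative real parts. On the torus $\mathbb T^n$ we use the norm $\|F\|_{C^1}=\sup_{x,\,|v|\le1}(|F(x)|+|DF(x)v|)$.

## III. Opinion Dynamics and the Classification of Gains

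### A. The Model

Fix a resistance $d>0$, an attention $u>0$, sigmoids $S_1,S_2$, and gains $\alpha,\beta,\gamma,\delta\in\mathbb R$. Agent $i$ has an opinion $Z_i\in E$ and a constant input $b_i\in E$. The homogeneous model of [1] is

$$\dot Z_i=f(Z_i,s_i)+b_i,\qquad s_i=\sum_k a_{ik}Z_k, \tag{1}$$

$$f(z,s)=-dz+P_0\varphi(z,s),\qquad \varphi(x,y)=uS_1(\alpha x+\gamma y)-uS_2(\beta x+\delta y).$$

In [1] the term $S_2$ is summed over the other options. This gives the same vector field, because $P_0$ annihilates the sum over all options. Solutions are bounded for $t\geq 0$ since $\varphi$ is bounded.

Let $\hat S_j$ be $u$ times the odd part of $S_j$ if $N_o=2$, and $u(1-1/N_o)S_j$ if $N_o\ge3$. Each $\hat S_j$ is a sigmoid. Define

$$g(x,y)=\hat S_1(\alpha x+\gamma y)-\hat S_2(\beta x+\delta y). \tag{2}$$

For $N_o=2$ and $Z_i=(x_i,-x_i)$, model (1) reads

$$\dot x_i=-dx_i+g\big(x_i,(Ax)_i\big)+b_{i1}. \tag{3}$$

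### B. Convergent and Universal Dynamics

We call the model *convergent* if every trajectory converges to an equilibrium, for every $N_a$, every real symmetric $A$ and all inputs. Signed and weighted networks are allowed here.

Let $F$ be a smooth vector field on $\mathbb T^n$ and let $\varepsilon_0>0$. A system *realizes $F$ within $\varepsilon_0$* if it has an asymptotically stable invariant $C^1$ torus on which, in suitable coordinates, it takes the form

$$\dot x=\tau\tilde F(x),\qquad \tau>0\text{ constant},\qquad \|\tilde F-F\|_{C^1}<\varepsilon_0 .$$

We call the model *universal* if, for all $n$, $F$ and $\varepsilon_0$, some connected graph and some inputs make it realize $F$ within $\varepsilon_0$. The gains, the sigmoids, $d$ and $u$ stay fixed.

Hyperbolic attractors persist under $C^1$ perturbation [22], and any flow on a ball can be placed in a torus. A universal model therefore has, on suitable graphs, any finite number of attracting periodic orbits, as well as chaotic attractors such as the suspended Smale solenoid. In particular, it is not convergent.

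### C. The Dichotomy

**Theorem III.1 (Convergence or Universality).** *Consider model (1) and the conditions*

- *(R1) $\partial_yg$ does not take both signs on $\mathbb R^2$;*
- *(R2) $N_o=2$ or $\alpha\delta=\beta\gamma$.*

*A. **Convergence.** If both hold, the model is convergent. Moreover, for each symmetric $A$ and almost all inputs, almost every trajectory converges to an exponentially stable equilibrium.*

*B. **Universality.** If either fails, the model is universal.*

**Corollary III.1.1 (Explicit Form).** *If $S_1=S_2$ or $\alpha\delta\ne\beta\gamma$, the model is convergent in the following cases and universal in all others.*

| Options | Convergent exactly when |
|---|---|
| $N_o=2$ | $\gamma\delta\le0$, or $(\alpha,\gamma)=(\beta,\delta)$ |
| $N_o\ge3$ | $\gamma\delta\le0$ and $\alpha\delta=\beta\gamma$, or $(\alpha,\gamma)=(\beta,\delta)$ |

*Proof.* We have $g_y=\gamma\hat S_1'-\delta\hat S_2'$, so (R1) holds when $\gamma\delta\le0$. Let $\gamma\delta>0$. If $\alpha\delta\ne\beta\gamma$, the two arguments in (2) are independent. Sending either one to infinity shows that $g_y$ takes both signs. If $S_1=S_2$, then $g(x,\pm\infty)=0$. So (R1) holds only if $g\equiv0$, that is, if $(\alpha,\gamma)=(\beta,\delta)$. ∎

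The sign of $\gamma-\delta$, which separates cooperation from competition in [1], thus plays no role in convergence. Neither does the size of $u$. This is consistent with stability at low attention on a fixed graph, because the graph is chosen after $u$.

### D. Universality without Inputs

**Theorem III.2 (The Minimal Model Is Universal).** *Let $N_o\ge3$, $\gamma\delta<0$, $\gamma+\delta\neq0$ and $\alpha\delta\ne\beta\gamma$. Suppose that, for some $\rho_0>0$, both functions $e^{\rho_0|y|}S_j'(y)$ have finite positive limits as $y\to\pm\infty$. Then model (1) is universal with $b_i=0$ for all $i$.*

The proof is in Appendix D. The tail condition holds for $\tanh$ and for its shifted, non-odd versions.

**Example III.1.** The consensus and dissensus simulations in [1] use $(\alpha,\beta,\gamma,\delta)=(0.2,0.1,0.2,-0.1)$ and $(0.2,0.1,-0.1,0.2)$, with both two and three options. Take $S_1=S_2=\tanh$. With two options, both choices converge on every undirected network. With three options, both have chaotic attractors on some connected graph, with no inputs and at any given attention level.

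## IV. Convergence on Undirected Networks

The Łojasiewicz inequality [17] states that if $V$ is real analytic near $w_0$, then $|V-V(w_0)|^{1-\theta}\le C|\nabla V|$ near $w_0$, for some $\theta\in(0,1)$ and $C>0$.

**Lemma IV.1.** *Let $w(t)$ be a bounded solution of an autonomous system. Let $V$ be $C^1$, and analytic near the limit set of $w$. If $\frac{d}{dt}V(w)\le-c|\nabla V(w)|^2$ with $c>0$, then $\int_0^\infty|\nabla V(w)|\,dt<\infty$.*

*Proof.* $V(w(t))$ decreases to a value $V_\infty$, which $V$ takes on the whole limit set. By compactness, one pair $\theta,C$ serves near that set. If $V_\infty$ is reached in finite time, then $\nabla V(w)=0$ afterwards. Otherwise $-\frac d{dt}(V-V_\infty)^\theta\ge(c\theta/C)|\nabla V|$ for large $t$, and we integrate. ∎

**Lemma IV.2.** *Let $\Psi$ be convex and analytic with bounded gradient, and let $W$ be symmetric. Every solution of $\dot Z=-dZ+\nabla\Psi(WZ)$ converges, and the Jacobian has real spectrum.*

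*Proof.* Put $Y=WZ$, $R=\nabla\Psi(Y)$ and $H=D^2\Psi(Y)\succeq0$, so that $\dot Y=-dY+WR$. Define

$$V(Y)=d\,\big(\langle Y,R\rangle-\Psi(Y)\big)-\tfrac12\langle R,WR\rangle .$$

Then $\nabla V=-H\dot Y=-\dot R$. Since $H$ is bounded along the solution, $\dot V=-\langle\dot Y,H\dot Y\rangle\le-c|\nabla V|^2$. By Lemma IV.1, $R$ converges. Hence so does $Z$, which satisfies $\dot Z=-dZ+R$. Finally, $HW$ has the same spectrum as $H^{1/2}WH^{1/2}$. ∎

*Proof of Theorem III.1.A.* There are three cases.

*Case 1: $\gamma=\delta=0$.* The agents are decoupled, and each follows the gradient of an analytic function. Lemma IV.1 gives trajectories of finite length. The Jacobian is symmetric.

*Case 2: $(\alpha,\beta)=k(\gamma,\delta)$ for some $k$.* Let $\psi(y)=\sum_j\int_0^{y_j}\varphi(0,t)\,dt$ on $E$. Model (1) has the form in Lemma IV.2, with

$$W=(kI+A)\otimes I,\qquad \Psi(Y)=\sum_i\big(\psi(Y_i)+\langle b_i,Y_i\rangle\big).$$

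By (R1), $\psi$ is convex or concave. For $N_o\ge3$ this is immediate. For $N_o=2$ it follows from $\frac{d^2}{dt^2}\psi(t,-t)=2g_y(0,t)$. In the concave case, replace $(\Psi(Y),W)$ by $(-\Psi(-Y),-W)$.

*Case 3: $\alpha\delta\ne\beta\gamma$.* Then $N_o=2$ by (R2). Also $\gamma\delta\le0$ by (R1), as in the proof of Corollary III.1.1, so $g_y$ never vanishes. Replacing $(g(x,y),A)$ by $(g(x,-y),-A)$ if necessary, assume $g_y>0$.

Fix a trajectory of (3), and $R$ such that $|(Ax)_i|<R-1$ along it. Add to $g$ a smooth nondecreasing function of $y$ that vanishes on $[-R,R]$ and tends to $\pm\infty$ as $y\to\pm\infty$. This does not change the trajectory. The equation $-dx+g(x,y)+b_{i1}=0$ now has a unique smooth solution $y=h_i(x)$, which is analytic wherever $|h_i|<R$. Put

$$V(x)=\sum_i\int_0^{x_i}h_i(t)\,dt-\tfrac12x^TAx .$$

By the mean value theorem, $\dot x_i=-m_i(x)\,\partial_iV$ with $m_i$ continuous and positive. By LaSalle's principle, limit points satisfy $h_i(x_i)=(Ax)_i$, so $V$ is analytic near them. Lemma IV.1 gives finite length. The Jacobian $\operatorname{diag}(g_x-d)+\operatorname{diag}(g_y)A$ is similar to a symmetric matrix.

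In all cases the Jacobian has real spectrum. By Sard's theorem, for almost all inputs it is invertible at every equilibrium. The equilibria are then hyperbolic and finite in number, and the stable manifolds of the unstable ones have measure zero. ∎

## V. Universality on Undirected Networks

Fix $F$ and $\varepsilon_0$. The proof of Theorem III.1.B has three stages.

1) A family of quadratic systems realizes $F$.
2) These systems describe small networks near a saddle-node, called *cores*, that are joined by weak links, called *bridges*.
3) When (R1) or (R2) fails, suitable cores and bridges can be built from agents.

### A. Robust Realization

We use a form of realization that survives successive limits. A vector field $X$ *carries $F$ at rate $\lambda>0$* if there are $\tau>0$ and smooth coordinates $(x,y_1,\dots,y_p)$ near a compact set

$$\mathcal K=\mathbb T^n\times B_1\times\dots\times B_p$$

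with the following properties. Each $B_l$ is a closed Euclidean ball centered at $0$. Writing $X=(X_0,\dots,X_p)$, at every point of $\mathcal K$ and for all $v=(v_0,\dots,v_p)$ with $\max_l|v_l|\le1$:

- (C1) $|X_0/\tau-F|+|D(X_0/\tau-F)v|<\varepsilon_0$ and $|DX_0v|<\lambda$;
- (C2) $\langle y_l,X_l\rangle<0$ if $y_l\in\partial B_l$;
- (C3) $\langle v_l,DX_lv\rangle<-\lambda$ if $l\ge1$ and $|v_l|=1$.

The next lemma is a version of standard invariant manifold theory [19]. We prove it in Appendix A in the form needed here.

**Lemma V.1.** *A vector field that carries $F$ realizes $F$ within $\varepsilon_0$. Moreover:*

*(a) Carrying $F$ at rate $\lambda$ is an open condition in $C^1(\mathcal K)$. Multiplying the field by $c>0$ multiplies the rate by $c$.*

*(b) Let $\dot w=a(w,\eta)$, $\dot\eta=c(w,\eta)$ be smooth, with $c(w,0)=0$. Suppose $a(\cdot,0)$ carries $F$ at rate $\lambda$, and $\langle v,\partial_\eta c(w,0)v\rangle<-\lambda|v|^2$ on $\mathcal K$ for $v\ne0$, in some inner product. Then the full system carries $F$ at rate $\lambda$.*

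*(c) Let $\dot w=a_\nu(w,\eta)$, $\epsilon_\nu\dot\eta=c_\nu(w,\eta)$ with $0<\epsilon_\nu\to0$. Let $a,\psi$ be smooth and $J$ Hurwitz, and suppose $a(w,\psi(w))$ carries $F$ at rate $\lambda$. If $a_\nu\to a$ and $c_\nu\to J(\eta-\psi(w))$ in $C^1$ near the graph of $\psi$ over $\mathcal K$, then the full system carries $F$ at rate $\lambda$ for large $\nu$.*

By (a), all our realizations persist under small perturbations of the weights, inputs and individual parameters.

### B. A Quadratic Normal Form

Consider

$$\mu_i\dot w_i=r_i+\sum_{j=1}^NC_{ij}w_j+q_iw_i^2,\qquad i=1,\dots,N. \tag{4}$$

If $C$ is symmetric and the $\mu_i$ have one sign, this is a gradient system. Dropping either condition is enough for universality.

**Proposition V.2.** *Some system (4) carries $F$, under either of the following constraints.*

1. *$C$ is symmetric, and each $(\mu_i,q_i)$ is one of two prescribed pairs $(\mu_\pm,q_\pm)$, where $\mu_+>0>\mu_-$ and $q_\pm\ne0$.*
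2. *$C$ is arbitrary, and all $(\mu_i,q_i)$ equal one prescribed pair $(\mu,q)$ of nonzero numbers.*

The proof is in Appendix B.

### C. Cores and Bridges

A *core* is a smooth system $\dot\xi=H(\xi,y,\theta)$ defined near the origin. It has a scalar input $y$ and a parameter $\theta=(\theta_0,\theta_1)$, and its output $x$ is the first coordinate of $\xi$. We require:

- $H(0)=0$, and $\partial_\xi H(0)$ has a simple zero eigenvalue, with all other eigenvalues in the open left half-plane.
- There is a smooth family of equilibria $\xi=\Xi(x,\theta)$, $y=Y(x,\theta)$, parametrized by the output, with $\Xi(0,0)=0$ and
$$Y=\theta_0+\theta_1x+O(x^2),\qquad q:=-\tfrac12Y_{xx}(0,0)\ne0 .$$
- There is a linear form $\ell$ with $\ell\,\partial_\xi H(0)=0$ and $\ell\,\partial_yH(0)=1$.

The *inertia* of the core is $\mu=\ell\,\Xi_x(0,0)$. It is nonzero because the zero eigenvalue is simple.

Fix a sequence $0\ne\kappa_\nu\to0$. A *bridge* is a sequence of smooth systems with scalar inputs $x,x'$ and scalar outputs $y,y'$, which are fixed linear functions of the state. We require the vector fields to converge in $C^2$ near the origin. The limit must be smooth and independent of the inputs, with a Hurwitz equilibrium at the origin. For large $\nu$ the bridge then has a static response $(x,x')\mapsto(y,y')$. We require the limit

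$$\lim_{\nu\to\infty}\kappa_\nu^{-2}\Big(\frac{\partial y}{\partial x'},\frac{\partial y'}{\partial x}\Big)(0,0)$$

to exist, and call it the *signature*.

In an *interconnection*, each bridge reads the outputs $x,x'$ of two distinct cores and adds $y,y'$ to their respective inputs.

**Proposition V.3 (Assembly).** *Suppose we are given either*

1. *cores of both signs of inertia, and bridges whose signatures positively span the line $\mathbb R(1,1)$; or*
2. *one core, and bridges whose signatures positively span $\mathbb R^2$.*

*Then finite interconnections of copies of these, with suitable $\nu$ and small core parameters, carry $F$ at arbitrarily small rates.*

The proof is in Appendix C.

### D. Building Cores and Bridges from Agents

A smooth map $\tilde f:E\times E\to E$ is an *available agent* if it is a $C^1_{\rm loc}$ limit of maps

$$(z,s)\mapsto f(\bar z+z,\bar s+s)+b,\qquad \bar z,\bar s,b\in E. \tag{5}$$

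A *design* is a system $\dot Z_i=\tilde f_i(Z_i,s_i)$ of available agents on a graph.

Fix $t_0\ne0$ such that each of the forms $\alpha x+\gamma y$ and $\beta x+\delta y$ is either identically zero, or nonzero at $(\pm1,t_0)$ and $(t_0,1)$.

**Lemma V.4 (Anchors).** *If a design carries $F$ at a rate less than $d$, then so does (1), for some connected graph and some inputs.*

*Proof.* By Lemma V.1(a), we may assume that agent $i$ has the form (5), with data $\bar z_i,\bar s_i,b_i$. Put $c_i=\bar s_i-\sum_ka_{ik}\bar z_k$, and fix $\mathbf v\in E$ with no zero entry.

Attach to agent $i$ two new agents, its *anchors*, with reference opinions $c_i/2\pm L\mathbf v$. Join all anchors to one further agent, with reference opinion $t_0L\mathbf v$. Join that agent to a last one, with reference opinion $L\mathbf v$. The graph is now connected. The old agents have reference opinions $\bar z_i$, and their neighbor sums at the reference state are $\bar s_i$. Choose the inputs of the new agents so that they are stationary at that state.

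For each new agent, the reference pair (opinion, neighbor sum) is $(\pm1,t_0)L\mathbf v$ or $(t_0,1)L\mathbf v$, up to $O(1)$. So all of its nonconstant sigmoids saturate as $L\to\infty$. The equations for the deviations $\eta$ of the new agents converge in $C^1_{\rm loc}$ to $\dot\eta=-d\eta$. The equations for the deviations of the old agents do not depend on $L$, and they reduce to the design at $\eta=0$. Apply Lemma V.1(b), then (a). ∎

A *specialist on option $k$* at the operating point $o=(\bar x,\bar y)$ is the agent

$$\tilde f(z,s)=-dz+\big(g(\bar x+z_k,\bar y+s_k)-c\big)\mathbf e_k ,$$

where $c=g(o)$ unless stated otherwise. Specialists are available. For $N_o=2$ they already have the form (5). For $N_o\ge3$, take $\mathbf v\in E$ vanishing exactly in entry $k$. Set $(\bar z,\bar s)=(\bar x\mathbf e_k+L\mathbf v,\ \bar y\mathbf e_k+t_0L\mathbf v)$ in (5), absorb the constants into $b$, and let $L\to\infty$.

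The component $z-z_k\mathbf e_k$ of a specialist decays at rate $d$. By Lemma V.1(b), we may therefore treat a specialist as a scalar system with opinion $x\mathbf e_k$.

Call $o$ *damped* if $g_x(o)<d$. The equilibria of the specialist near $0$ then form a curve $x=\phi(s_k)$, with *gain* $\kappa=\phi'(0)=g_y/(d-g_x)$. *Sliding* $o$ means replacing it by $(\bar x+\phi(t),\bar y+t)$, where the gain is $\phi'(t)$.

**Lemma V.5 (Cores).** *If $g_y$ takes the sign $\sigma$, then there is a damped point with gain of sign $\sigma$. Moreover, some star of specialists on option 1 is a core with inertia of sign $\sigma$.*

*Proof.* We first show that every small number of sign $\sigma$ is the gain of a damped point.

If $\alpha\delta=\beta\gamma$, then $g_x=kg_y$ for a constant $k$. Since $g_y(0,y)\to0$ as $y\to\infty$, the function $g_y$ takes all small values of sign $\sigma$, and the claim follows.

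If $\alpha\delta\ne\beta\gamma$, use the two arguments in (2) as coordinates. On the quadrant where both exceed a large constant, all points are damped. We have $\sigma\gamma>0$ or $\sigma\delta<0$. Fixing one coordinate and sending the other to infinity therefore gives a gain of sign $\sigma$. Sending both to infinity gives gains tending to $0$. The claim follows by continuity.

Now take a damped point $o_0$ with gain $\kappa_0$ of sign $\sigma$. Its response $\phi_0$ is not linear near $0$. Otherwise $-d\kappa_0t+g(o_0+(\kappa_0t,t))$ would be constant for small $t$, hence for all $t$ by analyticity, although $g$ is bounded. After sliding, we may assume $\phi_0''(0)\ne0$.

Choose an integer $m\ge2$ and a damped point $o_1$ with gain $\kappa_1=1/(m\kappa_0)$. Put $\chi_j=\phi_j''(0)/\kappa_j$. The numbers $\chi_0+\kappa_0\chi_1$ and $\chi_1+\kappa_1\chi_0$ cannot both vanish, since that would give $\chi_0=\chi_0/m$. Exchanging $o_0$ and $o_1$ if necessary, assume $\chi_0+\kappa_0\chi_1\ne0$.

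Form a star with its hub at $o_0$ and $m$ leaves at $o_1$. The output is the opinion $x$ of the hub, and the input $y$ is added to the hub's neighbor sum. The equilibria satisfy $y=Y(x)=\phi_0^{-1}(x)-m\phi_1(x)$, and

$$Y(0)=Y'(0)=0,\qquad Y''(0)=-\kappa_0^{-2}(\chi_0+\kappa_0\chi_1)\neq0 .$$

Sliding a point with $\chi_j\ne0$ changes $Y'(0)=1/\kappa_0-m\kappa_1$ at a nonzero rate and keeps $Y(0)=0$. This supplies $\theta_1$. Replacing $y$ by $y-\theta_0$, with $c$ unchanged, supplies $\theta_0$.

With $d_j=d-g_x(o_j)>0$, the linearization is

$$\dot x=d_0\Big(-x+\kappa_0\big(y+\textstyle\sum_px_p\big)\Big),\qquad \dot x_p=d_1(-x_p+\kappa_1x).$$

Its eigenvalues are $0$, $-d_0-d_1$, and $-d_1$ with multiplicity $m-1$. The form $\ell=x/(d_0\kappa_0)+\sum_px_p/d_1$ satisfies $\dot\ell=y$. Hence $\mu=\kappa_0^{-1}(d_0^{-1}+d_1^{-1})$, which has sign $\sigma$. ∎

A *center* is an available agent with $\tilde f(0,0)=0$ and $\partial_z\tilde f(0,0)$ Hurwitz. Its gain matrix is $K=-(\partial_z\tilde f)^{-1}\partial_s\tilde f$, evaluated at $(0,0)$.

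**Lemma V.6 (Bridges).** *Suppose $g_y\not\equiv0$. For every center and all options $k,l$, a path of three agents between two hubs is a bridge with signature*

$$e_{1k}e_{1l}\,\big((K\mathbf e_l)_k,\ (K\mathbf e_k)_l\big). \tag{6}$$

*The sequence $\kappa_\nu$ is the same for all these bridges.*

*Proof.* Take a line of direction $(1,t_0)$ through a point where $g_y\ne0$. By analyticity, it contains points $o_\nu\to\infty$ with $g_y(o_\nu)\ne0$. Specialists at $o_\nu$ converge in $C^2_{\rm loc}$ to $\dot x=-dx$, and their gains satisfy $0\neq\kappa_\nu\to0$. Call them *relays*.

The path consists of a relay on option $k$, the center, and a relay on option $l$. In the limit it ignores the hubs, and its Jacobian is block triangular and Hurwitz. Let $x_r,x_r'$ be the relay opinions and $z$ the center's opinion. The linearized static equations are

$$x_r=\kappa_\nu(e_{1k}x+z_k),\qquad x_r'=\kappa_\nu(e_{1l}x'+z_l),\qquad z=K(x_r\mathbf e_k+x_r'\mathbf e_l).$$

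The outputs are $y=e_{k1}x_r$ and $y'=e_{l1}x_r'$. Solving to order $\kappa_\nu^2$ gives (6). ∎

### E. Proof of Theorem III.1.B

A specialist on option $j$ with gain $\kappa$ at a damped point is a center with $Ks=\kappa s_j\mathbf e_j$. The corresponding signature is

$$\kappa\,e_{1k}e_{kj}e_{jl}e_{l1}\,(1,1). \tag{7}$$

*Suppose (R1) fails.* Lemma V.5 gives cores of both signs of inertia and centers with gains of both signs. With $k=j=l=1$, the signatures (7) point along both directions of the diagonal. Case 1 of Proposition V.3 applies.

*Suppose (R2) fails.* Then $N_o\ge3$ and $\alpha\delta\neq\beta\gamma$, so $g_y\not\equiv0$ and a core exists. The choices $(k,j,l)=(1,1,1)$ and $(1,2,3)$ in (7) give $\kappa(1,1)$ and $-c_o^3\kappa(1,1)$. It remains to find a signature off the diagonal.

At a point $(z,s)$, put $\mathbf a=S_1'(\alpha z+\gamma s)$ and $\mathbf c=S_2'(\beta z+\delta s)$. Let $D_1=P_0\operatorname{diag}(\mathbf a)P_0$ and $D_2=P_0\operatorname{diag}(\mathbf c)P_0$. The partial derivatives of $f$ are the symmetric operators

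$$M_z=-dI+u(\alpha D_1-\beta D_2),\qquad M_s=u(\gamma D_1-\delta D_2)$$

on $E$. Inserting $P_0=I-\mathbf 1\mathbf 1^T/N_o$ between the diagonal factors gives

$$M_zM_s-M_sM_z=\frac{u^2(\alpha\delta-\beta\gamma)}{N_o}\Big((P_0\mathbf a)(P_0\mathbf c)^T-(P_0\mathbf c)(P_0\mathbf a)^T\Big). \tag{8}$$

The vectors $\alpha z+\gamma s$ and $\beta z+\delta s$ can be chosen independently in $E$. Fix the first entry of the former and the second entry of the latter at a large value. Send all their other entries to $\pm\infty$, which is possible in $E$ because $N_o\ge3$. Then $P_0\mathbf a$ and $P_0\mathbf c$ tend to small positive multiples of the independent vectors $\mathbf e_1$ and $\mathbf e_2$.

So at some point $(\bar z,\bar s)$, the operator $M_z$ is negative definite and (8) is nonzero. The agent (5) with $b=-f(\bar z,\bar s)$ is then a center, and $K=-M_z^{-1}M_s$ is not symmetric.

We have $(K\mathbf e_l)_k=(1-1/N_o)\langle\mathbf e_k,K\mathbf e_l\rangle$, and the $\mathbf e_k$ span $E$. Hence (6) is off the diagonal for some $k,l$. Reversing the path gives its mirror image. The four signatures positively span $\mathbb R^2$, and case 2 of Proposition V.3 applies.

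In both cases the interconnection is a design that carries $F$ at a rate less than $d$. Lemmas V.4 and V.1 complete the proof. ∎

**Remark V.1.** Identity (8) explains the role of the third option. Its right side is produced entirely by the projection $P_0$, and it vanishes when $\dim E=1$. When it is nonzero, an agent transmits influence differently in the two directions along a path, although every edge is symmetric.

## VI. Attention Dynamics and Reliability

With two options and a single odd sigmoid $S$, the attention feedback of [1] is

$$\dot x_i=-dx_i+u_iS\Big(\alpha x_i+\gamma\sum_ka_{ik}x_k\Big)+b_i,\qquad \tau_u\dot u_i=-u_i+S_u\Big(x_i^2+\sum_ka_{ik}x_k^2\Big). \tag{9}$$

Here $S_u(y)=\underline u+(\bar u-\underline u)\,y^{n_u}/(y_{th}^{n_u}+y^{n_u})$, with $0\le\underline u<\bar u$ and $\tau_u,n_u,y_{th}>0$. When the attention is held constant, the opinion dynamics are convergent by Theorem III.1.

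**Theorem VI.1 (Attention Feedback).**

*A. **Feedback from squared opinions.** If $\gamma\ne0$, system (9) is universal for every choice of the remaining parameters.*

*B. **A convergent feedback.** Let $N_o\ge2$ and let $S$ be any sigmoid. Let $U$ be bounded, nonnegative, nondecreasing and analytic on $[0,\infty)$, for example $S_u$ with integer $n_u$. Then the following model is convergent:*

$$\dot Z_i=-dZ_i+u_iP_0S(Y_i)+b_i,\qquad Y_i=\alpha Z_i+\gamma s_i,$$

$$u_i=U(\psi(Y_i)),\qquad \psi(y)=\sum_j\int_0^{y_j}S(t)\,dt .$$

*Proof.* Part A is proved in Appendix E. For part B, note that $\psi\ge0$ is convex. If $\hat U'=U$, then $\hat U$ is convex and nondecreasing, so $\hat U\circ\psi$ is convex. Its gradient on $E$ at $Y_i$ is $u_iP_0S(Y_i)$, which is bounded. Apply Lemma IV.2 with $W=(\alpha I+\gamma A)\otimes I$. ∎

The law in part B still raises an agent's attention as the social signal grows, and its threshold can still be tuned through $U$.

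**Remark VI.1.** The cascade theorem of [1] fixes a graph and then tunes $S_u$ to it. Part A fixes $S_u$ and then chooses the graph. It shows that no attention law of the form (9) guarantees convergence on all graphs and for all inputs.

## VII. Final Remarks

For identical agents on undirected networks, there is no intermediate regime between guaranteed convergence and arbitrary dynamics. This gives a design rule for groups whose network and inputs are not known in advance. With two options, it suffices to take $\gamma\delta\le0$. With more options, the two saturations must in effect merge into one monotone function of a single combination of own and neighboring opinions.

Two questions remain open. The first is the full classification without inputs: Theorem III.2 does not cover $\gamma\delta\ge0$ or $\gamma=-\delta$. The second is how small a network can be and still have a chaotic attractor.

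## Appendix

### A. Proof of Lemma V.1

*Realization.* By (C2), the flow $\Phi^t$ maps $\mathcal K$ into its interior for $t>0$. So $\mathcal T=\bigcap_{t\ge0}\Phi^t\mathcal K$ is compact, invariant and asymptotically stable. The $x$-component of $x\mapsto\Phi^t(x,0)$ is homotopic to the identity, hence onto. By compactness, $\mathcal T$ projects onto $\mathbb T^n$.

Lift $\mathcal K$ to the convex set $\mathbb R^n\times\prod_lB_l$. Let $v(t)$, $t\le0$, be a difference of two orbits in the lift of $\mathcal T$, or a solution of the variational equation along one such orbit. Then $\dot v$ is obtained by applying an average of Jacobians on $\mathcal K$ to $v$.

Put $a=|v_0|$ and $c=\max_{l\ge1}|v_l|$. By (C1), $|\dot v_0|\le\lambda'\max(a,c)$ for a fixed $\lambda'<\lambda$. By (C3), the upper right derivative of $c$ is at most $-\lambda c$ whenever $c\ge a$ and $c>0$. Thus the cone $\{c\le a\}$ is forward invariant, and one of the following holds:

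1. $v$ lies in the cone for all $t\le0$, and $|v(t)|=O(e^{\lambda'|t|})$;
2. $v$ lies outside the cone for all $t\le t_1$, for some $t_1$, and there $c(t)\ge c(t_1)e^{\lambda(t_1-t)}$.

For a difference of orbits, $c$ is bounded, so the first alternative holds. Hence $\mathcal T$ is the graph of a map $h$ that is 1-Lipschitz into each $B_l$.

For $z\in\mathcal T$, let $T_z$ be the set of vectors whose backward variational solution satisfies the first alternative. By the growth rates, $T_z$ is a linear subspace. It lies in the cone, so it projects injectively to $\mathbb R^n$. It contains every limit of normalized secants of $\mathcal T$ at $z$, because the cone is closed. Therefore $h$ is differentiable and $T_z$ is the graph of $Dh$. The set $\{(z,v):v\in T_z\}$ is closed, so $Dh$ is continuous.

Finally, (C1) shows that $\tilde F(x)=X_0(x,h(x))/\tau$ satisfies $\|\tilde F-F\|_{C^1}<\varepsilon_0$.

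*(a)* Conditions (C1)–(C3) are strict inequalities on compact sets. Scaling $X$ scales $\tau$ and $\lambda$.

*(b)* Add the block $y=\eta/\rho$. For small $\rho$, the conditions on the old blocks hold for $|y|\le1$. For the new block, (C3) holds at $y=0$, hence on a small ball. Condition (C2) holds on small spheres by the hypothesis on $\partial_\eta c$.

*(c)* Choose an inner product with $\langle v,Jv\rangle<0$ for $v\ne0$. Add the block $y=(\eta-\psi(w))/\rho$, with the unit ball. Fix $\rho$ so small that $a(w,\psi(w)+\rho y)$ satisfies the conditions on the old blocks. These conditions then hold for large $\nu$. Also

$$\epsilon_\nu\dot y=\rho^{-1}(c_\nu-\epsilon_\nu D\psi\,a_\nu)\to Jy\quad\text{in }C^1 .$$

This gives (C2) and (C3) for the new block when $\nu$ is large. ∎

### B. Proof of Proposition V.2

For 1-forms write $\omega\odot\omega'=\omega\otimes\omega'+\omega'\otimes\omega$. A *metric* is a smooth field $G$ of nondegenerate symmetric forms, possibly indefinite. The gradient $\nabla^GV$ is defined by $G(\nabla^GV,\cdot)=dV$.

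*Step 1: some gradient carries $F$.* By Sard's theorem and a cutoff, choose a smooth $F_1$ with $\|F_1-F\|_{C^1}<\varepsilon_0$ that has finitely many zeros $x_j$ and equals $A_j(x-x_j)$ near each. We may take each $A_j$ invertible with distinct eigenvalues. For large $k$, the field $X=(F_1(x),-ky)$, $y\in\mathbb R^2$, carries $F$ on $\mathbb T^n$ times any disc centered at $0$. We show that $X$ is a gradient near $y=0$.

There is a symmetric form $h_j$ of signature $(\lceil n/2\rceil,\lfloor n/2\rfloor)$ such that $h_jA_j$ is symmetric. In real normal form, take $\operatorname{diag}(1,-1)$ on each complex block and suitable signs on the real eigenlines. The forms of a given signature make up a connected set. So there is a metric $h$ on $\mathbb T^n$ that equals $h_j$ near $x_j$ and is constant outside small balls.

Let $V_0$ be a smooth function equal to $\frac12(x-x_j)^Th_jA_j(x-x_j)$ near $x_j$. Then $\omega=h(F_1,\cdot)-dV_0$ vanishes near the zeros of $F_1$. Choose a 1-form $\vartheta$ that vanishes near these zeros and has $\vartheta(F_1)=1$ on $\operatorname{supp}\omega$. Put $\zeta=\omega-\frac12\omega(F_1)\vartheta$, so that $(\zeta\odot\vartheta)(F_1,\cdot)=\omega$. Define

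$$G_0=h-(dy_1+\zeta)\odot(dy_2+\vartheta),\qquad V=V_0+ky_1y_2-\vartheta(F_1)y_1-\zeta(F_1)y_2 .$$

The form $G_0$ is nondegenerate, because $dx$, $dy_1+\zeta$, $dy_2+\vartheta$ is a coframe. Expanding gives

$$\omega':=G_0(X,\cdot)-dV=y_1\big(k\vartheta+d(\vartheta(F_1))\big)+y_2\big(k\zeta+d(\zeta(F_1))\big).$$

This vanishes at $y=0$, and also for $x\notin\operatorname{supp}\vartheta$. Choose a 1-form $\vartheta'$ on $\mathbb T^n$ with $\vartheta'(F_1)=1$ on $\operatorname{supp}\vartheta$, and set

$$G=G_0-\big(\omega'-\tfrac12\omega'(X)\vartheta'\big)\odot\vartheta' .$$

Then $G(X,\cdot)=dV$. Since $G=G_0$ at $y=0$, $G$ is a metric for small $|y|$.

*Step 2: passing to an ambient space.* Let $\Sigma$ be a constant metric on $\mathbb R^D$, and let $\phi$ be an embedding into $\mathbb R^D$ with $G=\phi^*\Sigma$ nondegenerate. Let the columns of $R(w)$ be a smooth frame of the $\Sigma$-orthogonal complement of the tangent space at $\phi(w)$. Suppose that $\nabla^G(V\circ\phi)$ carries $F$.

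Near $\phi(\mathcal K)$ use the coordinates $z=\phi(w)+R(w)\eta$, and put $\Delta=\frac12\Sigma(R\eta,R\eta)$. By orthogonality, $d\Delta=\Sigma(R\eta,dz)$. So $\nabla^\Sigma\Delta=R\eta$, which is $(0,\eta)$ in these coordinates. The field $\nabla^\Sigma(V-\Delta/\epsilon)$ therefore reads

$$\dot w=a(w,\eta),\qquad\epsilon\dot\eta=-\eta+O(\epsilon),$$

with $a(\cdot,0)=\nabla^G(V\circ\phi)$. By Lemma V.1(c), it carries $F$ for small $\epsilon$.

*Step 3: a constant metric and a polynomial potential.* We use an elementary case of indefinite isometric embedding [20]. Tao [21] uses isometric embedding in a similar way for potential wells.

Identify $\mathbb T^n$ times an open disc with an open subset of $\mathbb R^{n+2}$, with coordinates $w$. For any function $c$,

$$2c\,dw_j\odot dw_l=d(cw_j)\odot dw_l+d(cw_l)\odot dw_j-dc\odot d(w_jw_l).$$

Hence the metric of Step 1 can be written as $G=\sum_jdw_j\otimes dw_j+\sum_ad\psi_a\odot d\psi_a'$ with finitely many smooth functions $\psi_a,\psi_a'$. This is the pullback of a constant metric by $\phi=(w,\psi,\psi')$. A graph has trivial normal bundle, so Step 2 applies.

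Now approximate the resulting potential in $C^2$ on a compact set by a polynomial. By Lemma V.1(a), a polynomial gradient for a constant metric $\Sigma$ carries $F$.

*Step 4: a cubic potential.* Suppose $V=V_1+PQ$, where $PQ$ is a monomial of degree $j\ge4$ and $\deg P=2$. Add two variables and use

$$\Sigma+\epsilon\,d\eta_1\odot d\eta_2,\qquad V_1+\eta_1Q+\eta_2P-\eta_1\eta_2 .$$

The new equations are $\epsilon\dot\eta_1=P-\eta_1$ and $\epsilon\dot\eta_2=Q-\eta_2$. At $\eta=(P,Q)$ the old equations are recovered, so Lemma V.1(c) applies. The monomial has been replaced by monomials of degree less than $j$. After finitely many repetitions, $\deg V\le3$.

*Step 5: separating the variables.* Cubes of linear forms span the cubic forms. So the cubic part of $V$ equals $\frac13\sum_iq_i\ell_i^3$ for some linear forms $\ell_i$, all assigned the pair $(\mu_+,q_+)$.

Appending the two forms $\ell,-\ell$, both assigned the pair $(\mu_\pm,q_\pm)$, leaves this sum unchanged and adds $2\mu_\pm\ell^2$ to $\sum_i\mu_i\ell_i^2$. Since $\mu_+>0>\mu_-$, we can arrange that $\sum_i\mu_i\ell_i^2=\Sigma$.

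The map $\phi=(\ell_i)_i$ is injective because $\Sigma$ is nondegenerate. It pulls the constant metric $\operatorname{diag}(\mu_i)$ back to $\Sigma$. Also, $V$ is the pullback of $\frac13\sum_iq_iw_i^3$ plus a polynomial of degree at most two. Apply Step 2 with a constant frame, so that $\Delta$ is quadratic. The result is a system (4) with $C$ symmetric. This proves case 1.

For case 2, take a system from case 1 and substitute $\tilde w_i=\frac{q_i\mu}{\mu_iq}w_i$. ∎

### C. Proof of Proposition V.3

Take a system (4) from the corresponding case of Proposition V.2. By Lemma V.1(a), we may perturb $C$ slightly. We may thus assume that, for one positive integer $R$, each pair $R(C_{ij},C_{ji})$ with $i<j$ is a finite sum of signatures. Take one core with data $(\mu_i,q_i)$ for each $i$, and join cores $i$ and $j$ by the bridges in that sum. Put $\epsilon=\epsilon_\nu=R\kappa_\nu^2$.

*Choice of parameters.* Freeze the core outputs at $x$. Let $\eta_\nu(x)$ be the equilibrium of the bridges, and let $\Upsilon_\nu(x)$ be the resulting vector of core inputs. By the implicit function theorem, both tend to $0$ in $C^2$ near $x=0$. For $i\ne j$ we have $\partial_j\Upsilon_{\nu,i}(0)=\epsilon(C_{ij}+o(1))$.

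Give core $i$ the parameter

$$\theta^i=\big(\Upsilon_{\nu,i}(0)-\epsilon^2r_i,\ \ \partial_i\Upsilon_{\nu,i}(0)-\epsilon C_{ii}\big),$$

which tends to $0$. Consider the mismatch $\Delta_{\nu,i}(x)=\Upsilon_{\nu,i}(x)-Y_i(x_i,\theta^i)$. It has value $\epsilon^2r_i$ at $0$ and first derivatives $\epsilon(C_{ij}+o(1))$ there. Its second derivatives converge uniformly to those of $-Y_i(x_i,0)$. By Taylor's theorem,

$$\epsilon^{-2}\Delta_{\nu,i}(\epsilon w)\to Q_i(w):=r_i+(Cw)_i+q_iw_i^2\quad\text{in }C^1_{\rm loc}. \tag{10}$$

*Coordinates.* The vector field $\mathcal F_\nu$ of the interconnection converges in $C^2$ near the origin. In the limit the bridges ignore the cores, so the limiting Jacobian $J$ is block triangular. Its kernel has the basis $v_i=\partial_x\Xi_i(0,0)$, one vector for each core. The state space is $\ker J\oplus\operatorname{ran}J$, and $J$ is Hurwitz on $\operatorname{ran}J$.

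Let $p_i=\partial_yH_i(0)$, regarded as a vector in the full state space. Since $\ell_i(p_i-v_i/\mu_i)=0$, the component of $p_i$ in $\ker J$ is $v_i/\mu_i$.

Put $\Theta_\nu(x)=\big((\Xi_i(x_i,\theta^i))_i,\ \eta_\nu(x)\big)$. These maps converge in $C^2$, and the limit sends $0$ to $0$ with partial derivatives $v_i$. Write the state as

$$\Theta_\nu(\epsilon w)+\epsilon^2\zeta,\qquad\zeta\in\operatorname{ran}J .$$

For large $\nu$ this defines coordinates on any given bounded set of $(w,\zeta)$.

*Reduction.* At $\Theta_\nu(x)$ the bridge components of $\mathcal F_\nu$ vanish. The $i$th core component is

$$H_i(\Xi_i,Y_i+\Delta_{\nu,i},\theta^i)-H_i(\Xi_i,Y_i,\theta^i).$$

By (10) and the $C^2$ convergence of $\mathcal F_\nu$,

$$\epsilon^{-2}\mathcal F_\nu\big(\Theta_\nu(\epsilon w)+\epsilon^2\zeta\big)\to\sum_iQ_i(w)\,p_i+J\zeta\quad\text{in }C^1_{\rm loc}.$$

Let a prime denote differentiation with respect to the slow time $\epsilon t$. The left side equals $D\Theta_\nu(\epsilon w)w'+\epsilon\zeta'$. Solving for the two unknowns gives

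$$w_i'=Q_i(w)/\mu_i+o(1),\qquad\epsilon\zeta'=J\zeta+\sum_iQ_i(w)\,(p_i-v_i/\mu_i)+o(1),$$

with errors tending to $0$ in $C^1_{\rm loc}$. By Lemma V.1(c), this system carries $F$ at a fixed rate $\lambda$ for large $\nu$. In the original time the rate is $\epsilon_\nu\lambda$, which tends to $0$. ∎

### D. Proof of Theorem III.2

We repeat the construction of Section V without inputs. The possible shifts of the agents now form a lattice, and continuous tuning has to come from the numbers of neighbors.

Let $\sigma=\operatorname{sign}\gamma$, which is the sign of $g_y$ everywhere. The limits $\varphi_\pm=\varphi(x,\pm\infty)$ and $g_-=g(x,-\infty)$ do not depend on $x$, and $\sigma(\varphi_+-\varphi_-)>0$. Put $\omega=\rho_0\min(|\gamma|,|\delta|)$. As $y\to-\infty$, locally uniformly in $x$,

$$g_y=\sigma\big(B(x)+o(1)\big)e^{\omega y},\qquad g-g_-=\sigma\big(B(x)/\omega+o(1)\big)e^{\omega y}, \tag{11}$$

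where $B$ is continuous and positive.

For a nonempty proper set $I$ of options, put $\zeta_I=d^{-1}(\varphi_+-\varphi_-)P_0\mathbf 1_I$. Since $-\zeta_I=\zeta_{I^c}$, the finite sums of these vectors form a lattice $\Lambda\subset E$. In this appendix, available agents are the limits of maps (5) with $b=0$ and $\bar z,\bar s\in\Lambda$.

*Step 1: anchors.* We prove Lemma V.4 for these agents, with zero inputs. Each offset $c_i$ lies in $\Lambda$. Write it as a sum of vectors $\zeta_I$, and attach to agent $i$ one anchor for each summand. To connect the graph, add two anchors with opposite reference opinions $\pm\zeta_I$, each adjacent to all old agents.

Join each anchor, with reference opinion $\zeta$, to $R$ new agents with reference opinion $\sigma\zeta$. Join all of these to $R$ further agents with reference opinion $\zeta$. The three reference neighbor sums are $R\sigma\zeta+O(1)$, $(R+1)\zeta$ and $R\sigma\zeta$.

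The vector $\sigma\zeta_I$ is positive on $I$ and negative elsewhere. So, as $R\to\infty$, the term $P_0\varphi$ tends in each of the three cases to $d$ times the reference opinion.

Restrict to the invariant subspace on which each set of $R$ agents is synchronized. Its dimension does not depend on $R$. Near the reference opinions, the equations of the new agents converge in $C^1$ to $\dot\eta=-d\eta$, since the derivatives of the saturated terms are $O(Re^{-cR})$ for some $c>0$. By Lemma V.1(b) and (a), the restricted system carries $F$ for large $R$. Differences within a synchronized set have linearization $\partial_zf=-dI+o(1)$. A second use of Lemma V.1(b) removes the restriction.

*Step 2: specialists.* Choose $\mathbf v\in\Lambda$ that vanishes exactly in entry $k$ and has exactly one positive entry, in position $j$. For $\bar s\in\Lambda$, the maps $f(\zeta_{\{j\}}+z,\ L\mathbf v+\bar s+s)$ converge as the integer $L\to\infty$. The limit is the specialist on option $k$ with scalar equation

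$$\dot x=-dx+g(x^0+x,\ \bar y+s_k)-g_- . \tag{12}$$

Here $x^0=-(\varphi_+-\varphi_-)/(dN_o)$, and the offset $\bar y=\bar s_k$ is any element of $x^0\mathbb Z$. As $\bar y\to-\infty$, equation (12) converges in $C^2_{\rm loc}$ to $\dot x=-dx$. For very negative $\bar y$ it therefore has a damped equilibrium near $0$, with a small gain of sign $\sigma$.

*Step 3: exponential leaves.* Attach $m$ specialists (12) on option $k$ to a hub with opinion $x\mathbf e_1$. When they are synchronized, the sum $\xi$ of their scalar opinions satisfies

$$\dot\xi=-d\xi+m\big(g(x^0+\xi/m,\ \bar y+e_{1k}x)-g_-\big).$$

Given any $a>0$, let $\bar y\to-\infty$ and $m\to\infty$ with $mB(x^0)e^{\omega\bar y}/\omega\to a$. By (11), this equation converges in $C^1_{\rm loc}$ to

$$\dot\xi=-d\xi+\sigma a\,e^{\omega e_{1k}x}. \tag{13}$$

Differences between the leaves decay at rate $d+o(1)$. By Lemma V.1(a) and (b), we may use (13) in a design and replace it afterwards by finitely many leaves.

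*Step 4: a core.* Fix a very negative $y^*\in x^0\mathbb Z$. Let $x=\phi(\bar y+s_1)$ be the equilibrium curve of (12) near $\bar y+s_1=y^*$. Put $x^*=\phi(y^*)$ and $\kappa_0=\phi'(y^*)$.

Take a hub (12) on option 1, with offset $\bar y\in\{y^*,y^*+x^0\}$. Attach exponential leaves $\xi_1,\xi_2$ on options 1 and 2. They add $\xi_1-c_o\xi_2$ to the hub's neighbor sum. With $\tilde x=x-x^*$, the equilibria satisfy

$$y=Y=\phi^{-1}(x)-\bar y-\sigma\big(A_1e^{\omega\tilde x}-A_2e^{-c_o\omega\tilde x}\big),$$

where $A_1,A_2>0$ can be chosen freely. At $\tilde x=0$,

$$Y=y^*-\bar y-\sigma(A_1-A_2),\qquad Y'=\sigma\big(|\kappa_0|^{-1}-\omega(A_1+c_oA_2)\big).$$

These formulas define an affine isomorphism from $(A_1,A_2)$ to $(Y,Y')$, which supplies the parameters $(\theta_0,\theta_1)$. Since $|\kappa_0|$ is small, the solution of $Y=Y'=0$ is positive for both choices of $\bar y$.

The two solutions differ by a nonzero multiple of $(c_o,-1)$. They therefore give different values of

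$$Y''=(\phi^{-1})''(x^*)-\sigma\omega^2(A_1-c_o^2A_2).$$

Choose $\bar y$ so that $Y''\ne0$.

Let $\xi$ denote the deviation of $\xi_1-c_o\xi_2$ from its equilibrium value. For some $d_0>0$, the linearization contains the equations

$$\dot{\tilde x}=d_0\big(-\tilde x+\kappa_0(y+\xi)\big),\qquad\dot\xi=d(-\xi+\tilde x/\kappa_0).$$

The three eigenvalues are $0$, $-d_0-d$ and $-d$, and $\ell=\tilde x/(d_0\kappa_0)+\xi/d$ satisfies $\dot\ell=y$. After a translation of the state, this is a core.

*Step 5: bridges.* Use relays (12) with offsets $\bar y_\nu\to-\infty$, and put $\kappa_\nu=e^{\omega\bar y_\nu}$. As a center, allow any available agent that has a Hurwitz equilibrium at $s=0$, and translate the state accordingly.

At the equilibrium of a bridge, the neighbor sum of each relay converges. By (11), the gain of the relay is $\sigma\kappa_\nu(c+o(1))$ for a constant $c>0$. So the computation in Lemma V.6 gives a positive multiple of (6). Centers of the form (12) give both directions of the diagonal, as in (7).

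For an off-diagonal signature, use the center $f(z,L\mathbf v+s)$, where $\mathbf v\in\Lambda$ is a nonzero multiple of $(1,2,-N_o,1,\dots,1)$. For a large integer $L$ it has an equilibrium that stays bounded, with $M_z=-dI+o(1)$. At this equilibrium, the entries of the vectors $\mathbf a,\mathbf c$ in (8) satisfy

$$\frac{a_2-a_3}{a_1-a_3}\asymp e^{-\rho_0|\gamma||v_1|L},\qquad\frac{c_2-c_3}{c_1-c_3}\asymp e^{-\rho_0|\delta||v_1|L},$$

where $\asymp$ means equality up to factors bounded above and below. Since $|\gamma|\ne|\delta|$, the two ratios differ for large $L$. So $P_0\mathbf a$ and $P_0\mathbf c$ are independent, and $K$ is not symmetric by (8).

Case 2 of Proposition V.3 now applies. Replace the exponential leaves as in Step 3, and add anchors as in Step 1. This gives a connected graph on which (1), with all inputs zero, carries $F$. ∎

### E. Proof of Theorem VI.1.A

Take a core from Lemma V.5 for $g(x,y)=\bar uS(\alpha x+\gamma y)$. For the relays, use the same $g$, with reference opinions $c,c'\in\{1,-1\}$. Choose their operating points so that the argument of $S$ takes a common value tending to infinity with $\nu$. All relays then have the same gain $0\ne\kappa_\nu\to0$.

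Let $x_r,x_r'$ be the deviations of the two relays. As the center, take

$$\dot z=-dz+S(\infty)w,\qquad\tau_u\dot w=-w+S_u\big(1+z^2+(c+x_r)^2+(c'+x_r')^2\big)-S_u(3). \tag{14}$$

Its Jacobian at the origin has eigenvalues $-d$ and $-1/\tau_u$. Its linearized static response is $z=K(cx_r+c'x_r')$, with $K=2S(\infty)S_u'(3)/d>0$. As in Lemma V.6, the signature is $K(c',c)$. The four choices of signs positively span $\mathbb R^2$. By Proposition V.3, an interconnection carries $F$ at a rate less than $\min(d,1/\tau_u)$.

It remains to obtain this interconnection from (9). Give each center the reference opinion $0$ and the input $-S_u(3)S(\infty)$. Attach to it $m^2$ anchors with reference opinion $\operatorname{sign}(\gamma)/m$. While these anchors are held fixed, they add $|\gamma|m$ to the argument of $S$ and $1$ to the argument of $S_u$. As $m\to\infty$, the center's equations converge in $C^1_{\rm loc}$ to (14), with $w=u_i-S_u(3)$. By Lemma V.1(a), we can fix a finite $m$.

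Give every other agent two anchors with reference opinions $c_i/2\pm L$, as in Lemma V.4. Join all anchors, including those of the centers, to the agent with reference opinion $t_0L$. Add the last agent, and choose the inputs of the new agents so that their reference opinions are stationary at attention $\bar u$.

Let $L\to\infty$. The sigmoid $S$ saturates for every new agent; for the anchors of the centers this uses $\gamma t_0\ne0$. For every agent other than a center, the argument of $S_u$ is of order $L^2$ and its gradient is $O(L)$. Since $S_u(y)\to\bar u$ and $yS_u'(y)\to0$, the deviation $\tilde u_i=u_i-\bar u$ satisfies $\tau_u\dot{\tilde u}_i=-\tilde u_i$ in the $C^1_{\rm loc}$ limit. The opinion deviations of the new agents satisfy $\dot\eta_i=-d\eta_i\pm S(\infty)\tilde u_i$.

These additional variables form an autonomous linear system with eigenvalues $-d$ and $-1/\tau_u$. When they vanish, we recover the interconnection. By Lemma V.1(b) and (a), system (9) carries $F$ for large $L$. ∎
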